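# SHAP Meets Matrix Multiplication: Near-Optimal Work for Explaining Tensor Trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Marzouk, Bassan and Katz showed that exact SHAP values of Tensor Trains (TTs) can be computed in poly-logarithmic parallel time. We determine how far the *total work* of this computation can be reduced. Let $n$ be the number of features, $D$ the product of the bond dimensions of the model and the distribution, and $\omega$ the exponent of matrix multiplication. For $n\ge D$, we prove that a *single* SHAP value requires $\Omega(nD^{\omega})$ arithmetic operations, and that *all* $n$ values can be computed with $O(nD^{\omega+\varepsilon}\log^2 n)$ operations in poly-logarithmic depth. For $n<D$, the work bounds match at the exponent of rectangular matrix multiplication. We also prove a lower bound of $\Omega(nD^2\log(n/D))$, which is superlinear in the size of the model whatever the value of $\omega$. Both lower bounds are unconditional and hold already for uniformly distributed binary features. Finally, beating the exponent $\omega$ for bounded models, even approximately, would give a faster algorithm for counting triangles.

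## 1 Introduction

Exact SHAP explanations [2] are intractable for many model classes [3], which has prompted a search for expressive classes where they are easy. Marzouk, Bassan and Katz [1] found one. They proved that Marginal SHAP lies in $\mathsf{NC}^2$ when both the model and the data distribution are Tensor Trains.

Membership in $\mathsf{NC}$ leaves the total cost open, and the processor count in [1] grows like $n^5$. Algorithms based on interpolation and quadrature [4–7] bring the work down to $O(n^2D^2)$ [6]. This is still $n$ times the $O(nD^2)$ cost of an expectation, a gradient, or the whole vector of Banzhaf values. We ask how much of this overhead is necessary.

**Contributions.**

1. **From one SHAP value to a trace.** A TT has open ends, so it can be contracted by matrix–vector products. We show that averaging over coalition sizes can join the two ends, so that one SHAP value computes the trace of a product of matrices (Section 4).

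2. **SHAP needs $\Omega(n)$ matrix products.** One SHAP value requires $\Omega(nD^{\omega})$ operations when $n\ge D$, with a rectangular analogue when $n<D$ (Theorem 1). This holds however $D$ is split between the model and the distribution.

3. **SHAP is superlinear even if $\omega=2$.** One SHAP value requires $\Omega(nD^2\log(n/D))$ multiplications and divisions, for a model with $\Theta(nD^2)$ parameters (Theorem 2).

4. **A matching algorithm.** All $n$ values can be computed within a factor $D^{\varepsilon}\log^2 n$ of the first lower bound (Theorem 3). For $n\ge D$, the algorithm keeps the poly-logarithmic depth of [1].

5. **The barrier survives approximation.** Improving the exponent $\omega$ for bounded models with short entries, at inverse-polynomial accuracy, would count triangles faster than matrix multiplication (Theorem 4).

**Is there a backpropagation for SHAP?** A gradient costs only a constant times as much as the function itself [9]. Theorem 2 rules out such a principle for exact SHAP on TTs. Theorems 1 and 3 show that the weaker goal of almost linear work, for all $n$ and $D$, is attainable if and only if $\omega=2$.

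The main text outlines the arguments, and the appendix gives them in full.

## 2 Preliminaries

**Notation.** We write $[t^i]f$ for the coefficient of $t^i$ in $f$, $\otimes$ for the Kronecker product, and $E_{ab}$ for a matrix unit. Matrices act on row vectors from the right.

**Arithmetic complexity.** Circuits use $+,-,\times,\div$ and arbitrary complex constants. The *work* of a circuit is its number of gates. For a polynomial $F$, let $\mathsf C(F)$ be the least number of *nonscalar* operations needed to compute it, where additions and multiplications by constants are free.

Our lower bounds are on $\mathsf C$, so they also bound work. They extend to algebraic computation trees that are correct only on some nonempty open set of real inputs, because such a tree follows one path on a Zariski-dense set.

We call $G$ a *restriction* of $F$ if $G=F\circ\lambda$ for an affine map $\lambda$.

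**Matrix multiplication.** Let $\omega(\kappa)$ be the exponent of multiplying a $D^\kappa\times D$ matrix by a $D\times D$ matrix, so $\omega=\omega(1)$. This function is 1-Lipschitz, and $2\le\omega(\kappa)\le 2+\kappa(\omega-2)$ on $[0,1]$ [13, 14]. Recent work gives $\omega\le 9/4$ [17] and $\omega(1/2)=2$ [18]. Our proofs use neither bound. Throughout,
$$\kappa=\min\{1,\log_D n\}.$$

**Shapley values.** Fix a model $M:\Sigma^n\to\mathbb R$, a distribution $P$ on $\Sigma^n$, and an input $x$. With $V(S)=\mathbb E_{x'\sim P}[M(x_S,x'_{\bar S})]$, the Marginal SHAP value of feature $i$ is
$$\phi_i(M,x,P)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(V(S\cup\{i\})-V(S)\bigr).$$

## 3 Tensor Trains and the Hard Distribution

### 3.1 Tensor Trains (TTs)

A TT model of bond dimension $r$ has the form $M(x)=M_1(x_1)\cdots M_n(x_n)$. Its *cores* $M_j(\sigma)$ are $r\times r$ matrices, except that $M_1(\sigma)$ is a row and $M_n(\sigma)$ is a column. A TT distribution $P(x)=P_1(x_1)\cdots P_n(x_n)$ of bond dimension $s$ is defined in the same way. We set $D=rs$.

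The matrices for a *kept* and a *resampled* feature are
$$K_j=M_j(x_j)\otimes\sum_\sigma P_j(\sigma),\qquad R_j=\sum_\sigma M_j(\sigma)\otimes P_j(\sigma).$$
The value $V(S)$ is the ordered product that uses $K_j$ for $j\in S$ and $R_j$ otherwise. The Shapley weight of $S$ equals $\int_0^1(1-t)^{|S|}t^{n-1-|S|}\,dt$. With $B_j(t)=(1-t)K_j+tR_j$, this gives Owen's formula [8]:
$$\phi_i=\int_0^1 B_1(t)\cdots B_{i-1}(t)\,(K_i-R_i)\,B_{i+1}(t)\cdots B_n(t)\,dt.\tag{1}$$
Evaluating the integrand at $t=1/2$ gives the Banzhaf value. Prefix and suffix vectors therefore yield all Banzhaf values from the $K_j$ and $R_j$ in $O(nD^2)$ operations.

### 3.2 The hard distribution

Let $T=\frac12(I+J/s)$, where $J$ is the $s\times s$ all-ones matrix. Then $T$ is stochastic, invertible and entrywise positive.

Run a Markov chain $h_0,\dots,h_n$ with uniform start and transition matrix $T$. Independently for each $j$, let feature $j$ be the symbol $*$ with probability $1/2$, and the pair $(h_{j-1},h_j)$ otherwise. The resulting distribution $P^*$ is a TT of bond dimension $s$, with inner cores
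$$P_j(*)=\tfrac12T,\qquad P_j(a,b)=\tfrac12T_{ab}E_{ab}.$$
For the first core, multiply these on the left by the uniform row vector. For the last, multiply them on the right by the all-ones column. When $s=1$, $P^*$ is the uniform distribution on binary features.

## 4 From SHAP Values to Traces: A General Framework

> **One SHAP value (problem statement).** Fix $n,r,s$, the distribution $P^*$, and the input $x^*=(*,\dots,*)$. Given the $\Theta(nD^2)$ entries of the cores of $M$, compute the polynomial $\Phi=\phi_1(M,x^*,P^*)$.

We program $\Phi$ by choosing the cores. A *step* is a square matrix $\theta I+tA$, where $\theta\in\{0,1\}$ and the entries of $A$ are affine functions of some variables.

**Step 1: Simulating a sequence of steps.**

**Lemma 1.** *Let $\Gamma_1,\dots,\Gamma_\ell$ be steps of a common size at most $D$, with $\ell\le n-2$. For any constant row $\alpha$ and column $\beta$, the polynomial $\int_0^1 t\,\alpha\Gamma_1\cdots\Gamma_\ell\beta\,dt$ is a restriction of $\Phi$.*

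**Step 2: Joining the two ends.**

**Lemma 2.** *Let $Q(t)$ be a product of $\ell$ steps of a common size less than $D$. Suppose its top-left $k\times k$ block is $t^cH(t)$, where $H$ has degree less than $h$ in $t$. If $\ell+2kh+1\le n$, then $[t^i]\operatorname{tr}H(t)$ is a restriction of $\Phi$ for every $0\le i<h$.*

*Proof Sketch.* The first features build a row of polynomials in $t$, and the last features build a column. We choose the two families to be dual under the integral in (1). Integration then forces the index entering $Q$ to equal the index leaving it. Appendix C proves both lemmas.

In particular, for $k\times k$ matrices with $k<D$, the tensor ring $\operatorname{tr}(A_1\cdots A_\ell)$ is one SHAP value of a TT with $\ell+2k+1$ features.

## 5 Unconditional Lower Bounds for SHAP on TTs

### 5.1 One SHAP value contains many matrix products

**Theorem 1.** *For all $n\ge8$ and all $r,s$ with $D=rs\ge8$,*
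$$\mathsf C(\Phi)=\Omega\bigl(nD^{\omega(\kappa)}\bigr),$$
*with an absolute implied constant. In particular, $\mathsf C(\Phi)=\Omega(nD^\omega)$ for $n\ge D$.*

*Proof Sketch.* Lemma 2 restricts $\Phi$ to $\sum_j\operatorname{tr}(X_jY_jZ_j)$, with $\Omega(n)$ independent triples of matrices. A circuit for $\Phi$ bounds the border rank of this form. By Schönhage's direct-sum argument, independent products cannot be amortized below their asymptotic rank. See Appendix D.1.

### 5.2 A logarithmic overhead for every parameter

**Theorem 2.** *For all $r,s$ with $D=rs\ge8$ and all $n\ge3D$,*
$$\mathsf C(\Phi)=\Omega\bigl(nD^2\log(n/D)\bigr),$$
*with an absolute implied constant.*

The classical degree argument for elementary symmetric polynomials [9, 10] concerns commuting factors. Diagonal cores have only $nD$ parameters, so that argument falls short by a factor of $D$. The following estimate for noncommuting factors supplies it.

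**Proposition 1.** *Let $k\le\rho$ and $E=[\,I_k\ \ 0\,]\in\mathbb C^{k\times\rho}$. The tuples $(A_1,\dots,A_\ell)$ of $\rho\times\rho$ matrices satisfying*
$$E(zI+A_1)\cdots(zI+A_\ell)\equiv0\pmod{z^d}$$
*form a set of codimension at least $dk(\rho-k+1)$.*

*Proof Sketch (Theorem 2).* Lemma 2 makes the high-degree coefficients of several products $E\prod_j(I+tA_j)$ appear as partial derivatives of a restriction of $\Phi$. These are forms of degree $\Omega(n/D)$. By Proposition 1, their common zeros have codimension $\Omega(nD^2)$. Strassen's degree bound then gives the theorem. See Appendices D.2 and D.3.

## 6 A Matching Algorithm, and the Limits of Approximation

Let $|P|$ be the number of nonzero entries in the cores of $P$. The matrices $K_j$ and $R_j$ can be formed with $O(r^2|P|+nD^2)$ operations in logarithmic depth. This is $O(nD^2)$ for $P^*$, and for every TT distribution over a bounded alphabet.

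**Theorem 3.** *Fix $\varepsilon>0$. For every TT model and TT distribution, all $n$ SHAP values can be computed from the $K_j$ and $R_j$ with $O(nD^{\omega(\kappa)+\varepsilon}\log^2n)$ operations, of which $O(nD^{\omega(\kappa)+\varepsilon}\log n)$ are nonscalar. For $n\ge D$, the depth is $O(\log^2 n)$.*

*Proof Sketch.* The SHAP vector is the gradient of a single integral. We evaluate that integral with a product tree when $n\ge D$, and by batching the quadrature nodes when $n<D$. See Appendix E.

The construction behind Lemma 2 is ill-conditioned, so one might hope that finite precision avoids Theorem 1. The next result, for the word RAM, addresses this.

**Theorem 4.** *Let $c$ be a sufficiently large integer and let $0<\delta<\omega-2$. Consider TT models $M:\{0,1\}^n\to[-1,1]$ of bond dimension $D$, with $n=D^c$, under the uniform distribution. Suppose that, for every constant $b$, one SHAP value of such a model with $(b\log n)$-bit rational entries can be approximated to within $n^{-b}$ in time $O(nD^{\omega-\delta})$. Then, for some $\delta'>0$, triangles in $N$-vertex graphs can be counted in time $O(N^{\omega-\delta'})$.*

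*Proof Sketch.* We replace the dual polynomials by products of small near-rotations. These approximate the Fourier basis and keep the model bounded. See Appendix F.

**Key takeaways.**

1. **The overhead is that of matrix multiplication.** Relative to $nD^2$, exact SHAP costs an extra factor $D^{\omega(\kappa)-2}$, up to $D^\varepsilon\log^2n$.
2. **The quadratic dependence on $n$ is avoidable.** With $\omega\le9/4$, that factor is at most $\min(n,D)^{1/4}$.
3. **Parallelism is nearly free for $n\ge D$.** No sequential arithmetic algorithm for one value saves more than a factor $D^\varepsilon\log^2n$ over the parallel algorithm for all values.

## 7 Limitations and Future Work

Theorems 1 and 2 concern exact arithmetic. Theorem 4 is a reduction, and does not give an unconditional bound on bit complexity. For $s>1$, the hard distribution uses $s^2+1$ symbols, so binary features may allow a better dependence on $s$. For $n<D$, our near-optimal algorithm does not have poly-logarithmic depth. We also do not know whether the two lower bounds combine into $\Omega(nD^\omega\log(n/D))$.

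## 8 Conclusion

For $n\ge D$, the work needed for the parallel SHAP computation of [1] can be reduced to about $nD^\omega$, and no further. The obstruction is the average over coalition sizes, which can close a train into a ring. Even if matrix multiplication has exponent two, exact SHAP on long TTs remains asymptotically more expensive than a gradient.

## References

[1] R. Marzouk, S. Bassan, G. Katz. SHAP meets tensor networks: provably tractable explanations with parallelism. NeurIPS 2025; arXiv:2510.21599.

[2] S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS 2017.

[3] G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *JAIR* 74, 2022.

[4] F. Heidari, C. Li, G. Rabusseau. Tractable Shapley values and interactions via tensor networks. AISTATS 2026; arXiv:2510.22138.

[5] F. Heidari, G. Rabusseau. TN-SHAP-G: graph-structured tensor network surrogates for Shapley values and interactions. arXiv:2606.01540.

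[6] F. Heidari, M. R. Arefin, L. Jaburi, G. Rabusseau. Tensor network datamodels for training data attribution. arXiv:2610.24721.

[7] M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, S. L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

[8] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

[9] W. Baur, V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.

[10] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20, 1973.

[11] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.* 264, 1973.

[12] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.* 10, 1981.

[13] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

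[14] G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23, 1983.

[15] E. Kaltofen, M. Singer. Size efficient parallel algebraic circuits for partial derivatives. In *Computer Algebra in Physical Research*, 1991.

[16] W. Fulton. *Intersection Theory*, 2nd ed. Springer, 1998.

[17] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[18] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

[19] Z.-W. Sun. Tensor degenerations for matrix multiplication. arXiv:2610.13971.

[20] F. Verstraete, D. Porras, J. I. Cirac. Density matrix renormalization group and periodic boundary conditions: a quantum information perspective. *Phys. Rev. Lett.* 93, 2004.

[21] I. Mirković, K. Vilonen. Geometric Langlands duality and representations of algebraic groups over commutative rings. *Ann. of Math.* 166, 2007.

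[22] N. Kakimura, Y. Terai. Computing power indices in weighted majority games with formal power series. arXiv:2511.14995.

# Appendix

Appendix A discusses related work, and Appendix B collects the algebraic tools. Appendix C proves Lemmas 1 and 2. Appendix D proves Theorems 1 and 2 and Proposition 1. Appendices E and F prove Theorems 3 and 4.

## A Extended Related Work

**SHAP for tensor networks.** The problem, including the use of TT distributions, comes from [1]. The algorithms in [4–7] evaluate a one-variable polynomial as in (1) at several nodes. In particular, [6] obtains $O(n^2r^2)$ operations for a game given as a TT of rank $r$, and [7] reduces the number of nodes when an error is allowed. Fast polynomial arithmetic has been applied to power indices of voting games [22]. We are not aware of a published lower bound for SHAP that captures the dependence on bond dimension. That rings are costlier to handle than trains is familiar in physics [20].

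**Algebraic complexity.** We use the methods of Strassen [10, 11], Baur and Strassen [9], and Schönhage [12]. Lemmas 3 and 4 below are convenient forms of their arguments, and Theorem 3 assembles standard tools. Proposition 1 is in the spirit of the semismallness estimates for convolution on the affine Grassmannian [21], though our proof is elementary. The main new ingredient is the embedding of traces and matrix polynomial products into one SHAP value.

**The value of $\omega$.** The preprint [19] announces $\omega=2$, which we have not checked. In that case Theorem 4 is vacuous, and Theorem 2 matches the nonscalar count in Theorem 3 up to a factor $O(D^\varepsilon)$.

## B Background

Let $\langle k,\rho,\rho\rangle$ be the trilinear form $\operatorname{tr}(XYZ)$, where $X,Y,Z$ have sizes $k\times\rho$, $\rho\times\rho$ and $\rho\times k$. For a tensor $\mathcal T$, write $m\odot\mathcal T$ for the direct sum of $m$ copies and $\underline R(\mathcal T)$ for its border rank. Its asymptotic rank is $\widetilde R(\mathcal T)=\lim_j\underline R(\mathcal T^{\otimes j})^{1/j}$.

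We use the following standard facts.

**(F1)** The gradient of $F$ can be computed with $3\mathsf C(F)$ nonscalar operations [9]. The underlying transformation of a circuit can be carried out so that work and depth also grow by constant factors [15].

**(F2)** If a polynomial map is computed with $L$ nonscalar operations, then an affine subspace meets its graph in at most $2^L$ isolated points. This is Strassen's degree bound combined with Bézout's inequality [10; 13, Ch. 8].

**(F3)** Suppose a polynomial map $h:\mathbb C^c\to\mathbb C^c$ has an isolated zero at the origin, where every component vanishes to order at least $d$. Then this zero has multiplicity at least $d^c$ [16, §12.4]. Hence $h=\eta$ has at least $d^c$ isolated solutions for generic small $\eta$.

**(F4)** We have $\widetilde R(\langle k,\rho,\rho\rangle)=\rho^{\omega(\log_\rho k)}$ [13, Ch. 15; 14]. This quantity is monotone in $k$ and $\rho$. It grows by a factor of at most $a^3$ when both are multiplied by an integer $a$.

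**(F5)** For nonzero $\mathcal T$, we have $\underline R(m\odot\mathcal T)\ge m\widetilde R(\mathcal T)/2$. This is Schönhage's argument [12]. Put $q=\underline R(m\odot\mathcal T)\ge m$. Since $m\odot\mathcal T^{\otimes(j+1)}$ is a degeneration of $q\odot\mathcal T^{\otimes j}$, induction gives $\underline R(m\odot\mathcal T^{\otimes j})\le m\lceil q/m\rceil^j$. Thus $\widetilde R(\mathcal T)\le\lceil q/m\rceil\le2q/m$.

Substituting into a circuit can make a denominator vanish. The next two lemmas extract lower bounds from restrictions without making such a substitution.

**Lemma 3.** *If a trilinear form $\mathcal T$ is a restriction of $F$, then $\underline R(\mathcal T)\le6\mathsf C(F)$.*

*Proof.* Take the circuit for $\nabla F$ from (F1). Expand every gate as a power series around a point $z$ at which no denominator vanishes. At a multiplication or division, the quadratic part of the result is a linear combination of the quadratic parts of the operands and one product of two linear forms.

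The quadratic parts of all outputs therefore lie in the span of $3\mathsf C(F)$ such products. So the third-derivative tensor $\nabla^3F(z)$ has rank at most $6\mathsf C(F)$. These points $z$ are dense, so the border rank is at most $6\mathsf C(F)$ at every point.

If $\mathcal T=F\circ\lambda$, then $\nabla^3\mathcal T$ arises from $\nabla^3F(\lambda(0))$ by a linear map on each index. The coefficient tensor of $\mathcal T$ is a block of $\nabla^3\mathcal T$. Neither operation increases border rank. ∎

**Lemma 4.** *Let $g_1,\dots,g_p$ be first partial derivatives of a restriction $F\circ\lambda$. Suppose each is homogeneous of degree at least $d\ge1$, and their common zeros have codimension at least $c$. Then $3\mathsf C(F)\ge c\log_2d$.*

*Proof.* The common zeros form a cone, so some $c$-dimensional linear subspace $U$ meets them only at $0$.

Choose linear combinations $h_1,\dots,h_c$ of the $g_i$ in turn. At each stage, consider the common zeros in $U$ of the combinations chosen so far. Every positive-dimensional component contains a point where some $g_i$ is nonzero, so a generic next combination lowers the dimension. Hence $h=(h_1,\dots,h_c)$ has finitely many zeros in $U$. By (F3), some equation $h=\eta$ has at least $d^c$ isolated solutions in $U$.

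By the chain rule, $h(y)=\Psi\,\nabla F(\lambda(y))$ for a constant matrix $\Psi$. The map $\lambda$ is injective on $U$, since otherwise $h$ would vanish on a line. So the affine subspace $\{(z,g):z\in\lambda(U),\ \Psi g=\eta\}$ meets the graph of $\nabla F$ in at least $d^c$ isolated points. Now (F1) and (F2) give $d^c\le2^{3\mathsf C(F)}$. ∎

## C From SHAP Values to Traces

### C.1 Proof of Lemma 1

We may assume that there are exactly $n-2$ steps, each of size $D$. To arrange this, pad $\alpha$, $\beta$ and the matrices $A$ with zeros, and append identity steps. Let $G=I_r\otimes T$, which is invertible.

For $1<j<n$ we have
$$K_j=M_j(*)\otimes T,\qquad R_j=\tfrac12K_j+\tfrac12\sum_{a,b}T_{ab}\,M_j(a,b)\otimes E_{ab}.$$
Every $T_{ab}$ is nonzero. Once $M_j(*)$ is fixed, we can therefore make $R_j$ any $D\times D$ matrix, and the required $M_j(a,b)$ depend affinely on that matrix.

If $\Gamma_{j-1}=\theta I+tA$, choose $M_j(*)=\theta I_r$ and $R_j=\theta G+G^{1-j}AG^j$. Then $B_j=G^{1-j}\Gamma_{j-1}G^j$, so
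$$B_2\cdots B_{n-1}=G^{-1}\Gamma_1\cdots\Gamma_{n-2}\,G^{n-1}.$$

At the two ends, set $M_1(*)=0$ and $M_n(*)=0$, so that $K_1=0$ and $K_n=0$. The rows $P_1(a,b)$ span $\mathbb R^s$, as do the columns $P_n(a,b)$. We can thus arrange $R_1=-\alpha G$ and $R_n=G^{1-n}\beta$. Since $B_n=tR_n$, formula (1) with $i=1$ gives the claim. ∎

### C.2 Proof of Lemma 2

Put $g=kh$, and add one auxiliary coordinate to the steps of $Q$ by padding with zeros as above.

**Building polynomial vectors.** Any row $p(t)$ of polynomials of degree less than $g$ can be written as
$$p(t)=p(0)+t\sum_{j=0}^{g-2}(1-t)^j\,\pi_j$$
with constant rows $\pi_j$. Start from $\alpha=(1,p(0))$, whose first entry is the auxiliary coordinate. For $j=0,\dots,g-2$, apply
$$(z,v)\mapsto\bigl((1-t)z,\ v+tz\pi_j\bigr).$$
These are $g-1$ steps with $\theta=1$, and they produce $((1-t)^{g-1},p(t))$. One further step, with $\theta=0$, turns this into $(0,tp(t))$.

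Transposing the first $g-1$ steps of this construction builds any column $q(t)$ of degree less than $g$ at the right end, again with an auxiliary entry. Place $Q$ between the two. The total number of steps is $\ell+2g-1\le n-2$. By Lemma 1, $\int_0^1t^2\,pQq\,dt$ is a restriction of $\Phi$.

**Choosing dual families.** Let $p$ and $q$ vanish outside their first $k$ coordinates. Put $p_a=t^{(a-1)h}$ for $a\in[k]$.

The bilinear form $(f_1,f_2)\mapsto\int_0^1t^{c+2}f_1f_2\,dt$ is positive definite on real polynomials of degree less than $g$. So for each $b\in[k]$ there is such a polynomial $q_b$ satisfying, for all $0\le u<g$,
$$\int_0^1t^{c+2}\,t^u\,q_b(t)\,dt=\begin{cases}1&\text{if }u=(b-1)h+i,\\0&\text{otherwise.}\end{cases}$$

The polynomial $p_aH_{ab}$ involves only the exponents $(a-1)h,\dots,ah-1$. Hence $\int_0^1t^{c+2}p_aH_{ab}q_b\,dt$ equals $[t^i]H_{aa}$ if $a=b$, and $0$ otherwise. Summing over $a$ and $b$ proves the lemma. ∎

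## D Unconditional Lower Bounds

In D.1 and D.3, let $\rho=\lfloor D/4\rfloor$ and $k\le\rho$. Steps act on rows $(u,w,v)$ whose blocks have lengths $k,\rho,k$. Their size is at most $3\rho<D$, as Lemma 2 requires.

### D.1 Proof of Theorem 1

Let $m=\lfloor n/7\rfloor$ and $k=\min(m,\rho)$. For $j\in[m]$, take matrices of distinct variables $X_j,Y_j,Z_j$, of sizes $k\times\rho$, $\rho\times\rho$ and $\rho\times k$. For each $j$ in turn, apply the three linear maps
$$(u,w,v)\mapsto(u,uX_j,v),\qquad(u,w,v)\mapsto(u,wY_j,v),\qquad(u,w,v)\mapsto(u,0,v+wZ_j).\tag{2}$$
Finish with $(u,w,v)\mapsto(v,0,0)$.

Multiplying each map by $t$ makes it a step with $\theta=0$. The product of these $3m+1$ steps has top-left block $t^{3m+1}\sum_jX_jY_jZ_j$. Since $3m+2k+2\le7m\le n$, Lemma 2 applies with $h=1$. It shows that
$$\sum_{j=1}^m\operatorname{tr}(X_jY_jZ_j)=m\odot\langle k,\rho,\rho\rangle$$
is a restriction of $\Phi$. By Lemma 3 and (F5),
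$$\mathsf C(\Phi)\ge\frac m{12}\,\widetilde R(\langle k,\rho,\rho\rangle).$$
Finally, $n\le13m$, $D\le13\rho$ and $\min(n,D)\le13k$. By (F4), $\widetilde R(\langle k,\rho,\rho\rangle)\ge13^{-3}D^{\omega(\kappa)}$, and the theorem follows. ∎

### D.2 Proof of Proposition 1

Let $\mathcal Z$ be the set of tuples in the statement. Put $\Lambda=\mathbb C[z]/(z^d)$ and $U=\Lambda^k$, a complex vector space of dimension $e=dk$.

**Invariant flags.** Let $\mathcal F$ be the variety of complete flags $0=U_0\subset U_1\subset\dots\subset U_e=U$ of subspaces invariant under multiplication by $z$.

Since $z$ is nilpotent, $U_i/U_{i-1}$ is a line in the kernel of $z$ on $U/U_{i-1}$. This kernel has the same dimension as the cokernel, which is a quotient of $U/zU\cong\mathbb C^k$. Given $U_{i-1}$, the choices of $U_i$ thus have dimension at most $k-1$. Hence
$$\dim\mathcal F\le e(k-1).$$

**Assigning a flag to a solution.** For a tuple $A$, define the $\Lambda$-linear maps
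$$\psi_j:U\to\Lambda^\rho,\qquad u\mapsto uE(zI+A_1)\cdots(zI+A_j).$$
Their kernels form an increasing chain of invariant subspaces, starting at $\ker\psi_0=0$. If $A\in\mathcal Z$, the chain ends at $\ker\psi_\ell=U$. It can be refined to a flag in $\mathcal F$.

For each of the finitely many integer sequences $0=e_0\le\dots\le e_\ell=e$, consider the constructible set
$$\mathcal I=\{(U_\bullet,A):U_\bullet\in\mathcal F,\ \ker\psi_j=U_{e_j}\text{ for all }j\}.$$
The projections of these sets cover $\mathcal Z$, so it suffices to bound $\dim\mathcal I$.

**Counting conditions.** Fix the flag and $A_1,\dots,A_{j-1}$, and suppose that they extend to a point of $\mathcal I$. Then $N=\psi_{j-1}(U_{e_j})$ is a fixed subspace of $\Lambda^\rho$, of dimension $e_j-e_{j-1}$. Every admissible $A_j$ satisfies $v(zI+A_j)=0$ for all $v\in N$. Writing $v=\sum_{i<d}v_iz^i$ and $v_{-1}=0$, this says that
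$$v_iA_j=-v_{i-1}\qquad(0\le i<d).$$

An admissible $A_j$ exists, so $v_{d-1}=0$ forces $v=0$ for $v\in N$. The top coefficients $v_{d-1}$ therefore fill a subspace of $\mathbb C^\rho$ of dimension $e_j-e_{j-1}$. The equation for $i=d-1$ prescribes $A_j$ on that subspace. Thus $A_j$ lies in an affine space of codimension $\rho(e_j-e_{j-1})$.

Adding the dimensions of the successive fibers gives
$$\dim\mathcal I\le e(k-1)+\sum_{j=1}^{\ell}\bigl(\rho^2-\rho(e_j-e_{j-1})\bigr)=\ell\rho^2-dk(\rho-k+1).\qquad∎$$

### D.3 Proof of Theorem 2

Let $k=\lfloor\rho/2\rfloor\ge1$ and $d=\lfloor n/(12k)\rfloor$. Since $k\le D/8$ and $n\ge3D$, we have $d\ge2$.

Take matrices of variables $A_1,\dots,A_{2d}$ of size $\rho\times\rho$, and $Y_0,\dots,Y_{d-1}$ of size $\rho\times k$. Define
$$F(t)=E(I+tA_1)\cdots(I+tA_{2d})=\sum_{i=0}^{2d}F_it^i,\qquad Y(t)=\sum_{i<d}Y_it^i=\sum_{j<d}C_j(1-t)^j.$$
The entries of $F_i$ are forms of degree $i$. The matrices $C_j$ are linear in the $Y_i$.

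**The program.** A *round* consists of the following $3d+1$ steps.

1. Apply $(u,w,v)\mapsto t\,(u,uE,v)$.
2. For $j=1,\dots,2d$, apply $(u,w,v)\mapsto(u,\ w+twA_j,\ v)$.
3. For $j=0,\dots,d-1$, apply $(u,w,v)\mapsto(u,\ (1-t)w,\ v+twC_j)$.

The first step has $\theta=0$, and the others have $\theta=1$. Whatever the initial $w$, a round replaces $u$ by $tu$ and $v$ by $tv+t^2uF(t)Y(t)$.

Run $k$ rounds on disjoint sets of variables, indexed by $\gamma\in[k]$, and finish with $(u,w,v)\mapsto t\,(v,0,0)$. The top-left block of the product is $t^{k+2}H(t)$, where
$$H(t)=\sum_{\gamma=1}^kF^{(\gamma)}(t)\,Y^{(\gamma)}(t)$$
has degree less than $h=3d$. There are $\ell=k(3d+1)+1$ steps, and
$$\ell+2kh+1=9kd+k+2\le12kd\le n.$$
By Lemma 2, the polynomial
$$[t^{2d}]\operatorname{tr}H=\sum_{\gamma=1}^k\sum_{i<d}\operatorname{tr}\bigl(F^{(\gamma)}_{2d-i}\,Y^{(\gamma)}_i\bigr)$$
is a restriction of $\Phi$.

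**The bound.** Its partial derivatives in the $Y$ variables are the entries of the matrices $F^{(\gamma)}_i$ with $d<i\le2d$. These are forms of degree at least $d+1$.

We have $E\prod_j(zI+A_j)=\sum_iF_iz^{2d-i}$. So, for each $\gamma$, the vanishing of these forms is exactly the condition in Proposition 1. The rounds use disjoint variables, so the codimensions add. Lemma 4 gives
$$3\mathsf C(\Phi)\ge k^2d\,(\rho-k+1)\log_2(d+1).$$
Here $kd\ge n/24$, both $k$ and $\rho-k+1$ are $\Omega(D)$, and $d+1>2n/(3D)\ge2$. The theorem follows. ∎

## E The Algorithm (Theorem 3)

Introduce scalar variables $y_1,\dots,y_n$, and put
$$\Psi(y)=\int_0^1\prod_{j=1}^n\bigl(B_j(t)+y_j(K_j-R_j)\bigr)\,dt.$$
By (1), $\phi_i=\partial\Psi/\partial y_i$ at $y=0$. By (F1), it suffices to compute $\Psi$ within the stated bounds. Its $n$ factors have degree at most one in $t$ and can be formed with $O(nD^2)$ operations.

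**The case $n\ge D$.** Multiply the factors along a balanced binary tree. At each node, evaluate the two polynomial matrices at roots of unity by the FFT, multiply pointwise, and interpolate.

The degrees on each level sum to at most $n$. A level therefore uses $O(n)$ products of $D\times D$ matrices and $O(nD^2\log n)$ linear operations. A recursive bilinear algorithm performs each product with $O(D^{\omega+\varepsilon})$ operations in depth $O(\log D)$. So each level has depth $O(\log n)$, and there are $\lceil\log_2n\rceil$ levels. The final integration is a linear combination of $n+1$ coefficients.

**The case $n<D$.** The integral is a fixed linear combination of the values of the integrand at $n+1$ distinct nodes. Sweep from left to right, storing the prefix row vectors at all nodes as one $(n+1)\times D$ matrix. Each factor updates this matrix by two products with $D\times D$ matrices, a scaling of the rows, and an addition. An update costs $O(D^{\omega(\kappa)+\varepsilon})$ operations, and there are $n$ updates.

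To make the implied constant independent of $\kappa$, round $\kappa$ up to a multiple of $\varepsilon/2$ and use the Lipschitz property of $\omega(\cdot)$. ∎

## F Approximation for Bounded Models (Theorem 4)

Let $D$ be large. Put $k=\lfloor D/6\rfloor$, $g=k^4$ and $m=\lfloor n/4\rfloor$. We first use the assumed algorithm to compute $\operatorname{tr}H$, where $H=\sum_{j\le m}X_jY_jZ_j$ and the given matrices are $k\times k$ with integer entries of magnitude $n^{O(1)}$.

**A well-conditioned basis.** For $a\in[k]$, choose a rational $\lambda_a$ with $O(\log k)$ bits and $|\lambda_a-2\pi a|\le k^{-2}$. Uniformly for $t\in[0,1]$,
$$p_a(t):=(1+\mathrm it\lambda_a/g)^g=e^{2\pi\mathrm iat}+O(k^{-2}).$$
Let $p=(p_1,\dots,p_k)$ and $W=\int_0^1p(t)^*p(t)\,dt$. Then $\|W-I\|=O(1/k)$, so $\|W^{-1}\|\le2$.

We need a matrix $W'$ with $O(\log n)$-bit entries that approximates $W^{-1}$ to a prescribed inverse-polynomial accuracy. The coefficient of $t^j$ in $p_a$ has modulus at most $(7k)^j/j!$. Truncating after $40k$ terms therefore changes $p_a$ by at most $2^{-k}$ on $[0,1]$. Integrating the truncations, inverting exactly and rounding gives $W'$ in time $k^{O(1)}$, with an absolute exponent. For large $c$, this is $O(n)$.

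**The model.** We use complex cores of size $3k$, acting on rows $(u,w,v)$, and explain the input $x=(0,\dots,0)$. In order, the features act as follows.

1. The first feature produces $(1-x_1)(\mathbf 1,0,0)$.
2. Each of the next $g$ features multiplies $u_a$ by $1+2\mathrm ix_j\lambda_a/g$, for every $a$.
3. The next $3m+2$ cores do not depend on their feature values. They apply the maps (2) with $\rho=k$, then $(u,w,v)\mapsto(v,0,0)$, then $u\mapsto uW'$.
4. Each of the next $g$ features multiplies $u_a$ by $1-2\mathrm ix_j\lambda_a/g$, for every $a$.
5. Identity cores fill the remaining positions, except the last, which sums the entries of $u$.

This fits in $n$ features for $c\ge5$.

On every input, the factors in item 2 multiply to a number of modulus at most $(1+4\lambda_a^2/g^2)^{g/2}=O(1)$, and likewise in item 4. The model's values are therefore bounded by a known integer $L=n^{O(1)}$. Divide the model by $L$ and take its real part, representing complex numbers by real $2\times2$ matrices. The result is a real TT with bond dimension $6k\le D$, values in $[-1,1]$, and $O(\log n)$-bit entries.

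A resampled bit has mean $1/2$. In (1), items 2 and 4 thus contribute $p(t)$ and $p(t)^*$, and the first feature contributes a factor $1/2$. Hence
$$2L\,\phi_1=\operatorname{Re}\int_0^1p(t)\,HW'\,p(t)^*\,dt=\operatorname{Re}\operatorname{tr}(HW'W).$$
Choose the accuracy of $W'$ so that the right side is within $1/4$ of the integer $\operatorname{tr}H$. An approximation of $\phi_1$ to within $1/(10L)$ then determines $\operatorname{tr}H$.

**Counting triangles.** Fix $0<\eta<\delta/(c+1)$. The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$ [13, Ch. 15]. So for some constant $q$, the form $\operatorname{tr}(XYZ)$ on $q\times q$ matrices has a rational decomposition with $R$ terms, where $q^2\le R\le q^{\omega+\eta}$. Let $e$ be the largest integer with $R^e\le m$, and put $N=kq^e$.

Let $A$ be the adjacency matrix of an $N$-vertex graph, which has $\operatorname{tr}(A^3)/6$ triangles. Clear the denominators in the decomposition, and apply it recursively to blocks for $e$ levels. This expresses a known multiple of $\operatorname{tr}(A^3)$ as a sum of at most $m$ traces $\operatorname{tr}(X_jY_jZ_j)$ of $k\times k$ integer matrices. Their entries have magnitude $2^{O(e)}=n^{O(1)}$, and they can be computed in time $O(nD^2\log n)$.

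Since $\delta<\omega-2$, we count the triangles in total time $O(nD^{\omega-\delta})$. Now $nD^\omega=O(N^{\omega+\eta})$ and $N\le D^{c+1}$, so this time is
$$O\bigl(N^{\omega+\eta-\delta/(c+1)}\bigr).$$
Increasing $D$ by one increases $N$ by at most a constant factor, so padding with isolated vertices handles graphs of every size. The theorem holds with $\delta'=\delta/(c+1)-\eta$. ∎
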